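\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Etrain}{\widehat{\mathbb E}_n}
\newcommand{\R}{\mathbb R}
\newcommand{\Fwd}{\mathsf{Fwd}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\bw}{\mathbf w}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\bh}{\mathbf h}
\newcommand{\bA}{\mathbf A}

\newtheorem{theorem}{Theorem}
\newtheorem{formaltheorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Backward Coupling by Direct Comparison:\\
Short Proofs of the Neural LoFi Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
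\maketitle

\begin{abstract}
Neural Low-Degree Filtering with backward coupling is a spectral model of
how upper layers influence the features learned below. Dandi, Vilucchio,
Tabanelli and Krzakala proved that its three-layer version converges to
closed feature and kernel dynamics when the step size vanishes and the two
widths then grow in turn. We give a simpler proof under the same
assumptions. Every spectral step is an $n\times n$ eigenproblem, and
networks of all widths act on one space of bounded functions. A single
comparison estimate then gives all three limits, with the scalar strong
law of large numbers in place of optimal transport. The estimate also shows
that the limits can be taken jointly, at rate $dt+p_1^{-1/2}+p_2^{-1/2}$.
We further give a half-page proof of the other theorem of that work, on the
amplification of paired singular modes.
\end{abstract}

\section{Introduction}

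When the layers of a network are trained together, the features found by
one layer depend on the response of the layers above it. A limit theorem
makes this dependence explicit by replacing the updates of many neurons with
a few closed equations. Spectral updates complicate the passage to the
limit. They are defined only while a gap stays open, they have a sign
ambiguity, and their eigenvectors live in a space that changes with the
width. We therefore ask:
\begin{center}
\emph{How much analysis does a limit theorem for spectral feature learning need?}
\end{center}

We study the backward coupling that \citet{backlofi} added to Neural
Low-Degree Filtering \citep[Neural LoFi;][]{lofi}. Their paper has two
theorems. The first says that a small incoming row and its outgoing column
grow along the singular modes of a cross-layer matrix. The second, which
takes most of the proof effort and is our main subject, identifies the
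continuous-time and infinite-width limit of a three-layer network. Its
proof, the only one we know, perturbs singular vectors of operators on
$L^2$ and solves an equation for Hilbert--Schmidt operators. It treats the
step size by a discrete Gr\"onwall argument. It then embeds finite networks
in Gaussian space by optimal transport, proves that the transport cost
vanishes, and runs a second stability argument for the widths.

Mean-field theory suggests a more direct route, in which the sampling error
is measured along the deterministic limit trajectory
\citep{sznitman,mei,pham}. Three observations make this route short here.
First, the forward filter and the coupled pair solve the same matrix
eigenproblem, so one finite-dimensional lemma handles all gaps and signs.
Second, the updates of a finite network make sense at every neuron label,
sampled or not, so widths can be compared without an embedding. Third, in a
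weighted supremum norm each line of the update is Lipschitz by inspection.
The step size and the two widths then enter one inequality as additive
errors.

Theorems~\ref{thm:pair-formal} and~\ref{thm:flow-formal} contain the
theorems with the same numbers in \citet{backlofi}. Their proofs use no
result of that paper and no mean-field limit theorem.
Appendix~\ref{app:related} records the ideas that we borrow.

\section{Backward coupling of one row and one column}

\paragraph{The gradient flow as a linear system ---}
Write $\Etrain$ for the average over $n$ training examples with labels $y$.
Consider the network $\bh_k=\mathbf W_k\mathbf z_{k-1}$,
$\mathbf z_k=\sigma(\bh_k)/\sqrt{p_k}$,
$f=\langle\mathbf a_L,\mathbf z_L\rangle$, with $\sigma(0)=0$. We train the
incoming row $\bw$ and the outgoing column $\bo$ of one neuron in a layer
$\ell<L$. With $x=\mathbf z_{\ell-1}$,
\[
 f=N(\bh),\qquad
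 \bh=\bh_0(x)+p_\ell^{-1/2}\,\bo\,\sigma(\langle\bw,x\rangle),
\]
where $\bh_0$ is the contribution of the other neurons and $N$ is the
frozen network above. Factor $\sigma(s)=s\,\bar\sigma(s)$, with
$\bar\sigma(s)=\int_0^1\sigma'(\tau s)\,d\tau$. Gradient flow on
$\frac12\Etrain[(y-f)^2]$ is then exactly
\begin{equation}
 \dot\bw=\bA_{\sigma'}^\top\bo,\qquad \dot\bo=\bA_{\bar\sigma}\bw,\qquad
 \bA_\varphi=p_\ell^{-1/2}\,
 \Etrain\bigl[(y-f)\,\varphi(\langle\bw,x\rangle)\,\nabla N(\bh)\,x^\top\bigr].
 \label{eq:pair}
\end{equation}

\paragraph{Freezing the coefficients ---}
For small weights, both coefficient matrices are close to $\gamma\bA$, where
\[
 \gamma=\sigma'(0)/\sqrt{p_\ell},\qquad
 \bA=\Etrain[y\,\nabla N(\bh_0)\,x^\top].
\]

\begin{theorem}[Informal: paired amplification; \citealp{backlofi}]
\label{thm:pair}
Start the pair at a small scale $\alpha$, below upper layers that are at
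least as small. For times of order $1/(\gamma\|\bA\|_2)$, it follows
$\dot\bw=\gamma\bA^\top\bo$, $\dot\bo=\gamma\bA\bw$ up to an error
$O(\alpha^2)$. Along each singular pair of $\bA$, the row and the column
thus have the same growing component.
\end{theorem}

Appendix~\ref{app:pair} gives the precise statement and its proof.

\section{Lessons from a matrix form of the three-layer dynamics}
\label{sec:three}

We identify a function on the training inputs with a vector in $\R^n$, and
a kernel with a positive semidefinite $n\times n$ matrix. Put
$Y=\operatorname{diag}(y)/n$, so that $\Etrain[yf_1f_2]=f_1^\top Yf_2$. The
model involves an input kernel $K_0$, a first-layer kernel $K_1$, and the
kernel $G$ of the upper sensitivity $g$.

\paragraph{One eigenproblem for every selection ---}
A feature map defines an evaluation operator $Z$ from its Hilbert space to
$\R^n$, with kernel $K=ZZ^*$. Each selection in the model returns $f=Zv$,
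where $v$ is a unit eigenvector of $Z^*BZ$ for a symmetric matrix $B$:
\begin{center}
\begin{tabular}{llll}
\hline
Selected feature & $K$ & $B$ & Eigenvalue\\
\hline
first-moment forward feature & $K_1$ & $yy^\top/n^2$ & the largest\\
second-moment forward features & $K_1$ & $Y$ & the $k_2-1$ largest in modulus\\
lower score $\chi$ & $K_0$ & $YGY$ & the largest, $\rho^2$\\
\hline
\end{tabular}
\end{center}
The first two rows give, in order, the columns of the forward filter
$\Fwd(K_1)\in\R^{n\times k_2}$. For the third, the cross-layer operator is
$A=Z_g^*YZ_0$, so $A^*A=Z_0^*YGYZ_0$. Its leading left singular vector is
$u=\rho^{-1}Z_g^*Y\chi$, and the upper score is $\psi=Z_gu=\rho^{-1}GY\chi$.
We write $\Pair(G)=(\chi,\psi,\rho^{-1})$.

The operator $Z^*BZ$ and the matrix $ZZ^*B$ have the same nonzero
eigenvalues, with the same algebraic multiplicities. If $v$ has eigenvalue
$\lambda$, then
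\begin{equation}
 KBf=\lambda f,\qquad f^\top Bf=\lambda .
 \label{eq:eig}
\end{equation}
Call $K_1$ or $G$ \emph{gapped} if each selected eigenvalue is nonzero and
simple, and no other eigenvalue has the same modulus. In that case
\eqref{eq:eig} determines $f\ne0$ up to sign, whatever the width.

\paragraph{One state space for every width ---}
Lower and upper neurons are labelled by their lift rows $r\in\R^{k_1}$ and
$\eta\in\R^{k_2}$, with laws $\nu$ and $\mu$. We write $\nu[\cdot]$ and
$\mu[\cdot]$ for the corresponding averages. A \emph{state} is a triple
$\theta=(H_1,C,w_3)$. It consists of the filtered features
$H_1\in\R^{n\times k_1}$ and two bounded continuous scalar functions, the
coupling $C(\eta,r)$ and the readout $w_3(\eta)$. From a state we compute,
from left to right and top to bottom,
\begin{equation}
\begin{aligned}
 &z_1=\sigma(H_1r), && K_1=\nu[z_1z_1^\top], && H_2=\Fwd(K_1),\\
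 &h_2=H_2\eta+\nu[Cz_1], && z_2=\sigma(h_2), && g=w_3\,\sigma'(h_2),\\
 &\Xi=(z_2z_2^\top,\;gg^\top,\;w_3z_2),\quad && (K_2,G,h_3)=\mu[\Xi],\quad
   && (\chi,\psi,\rho^{-1})=\Pair(G),\\
 &u=\rho^{-1}\chi^\top Yg, && q=\psi^\top Yz_1,
   && V=\bigl(\chi\mathbf 1^\top,\;uq,\;\tfrac1n(y-h_3)^\top z_2\bigr).
\end{aligned}
\label{eq:program}
\end{equation}
The \emph{flow} is $\dot\theta=V$. A finite network corresponds to
empirical laws $\nu,\mu$. Its weights are the values of $C$ and $w_3$ at
the sampled labels. The values at other labels evolve by the same formulas
and have no effect on the network.

The closed system of \citet{backlofi} uses the response
$S(\eta,s)=w_3(\eta)\sigma'(s)$, whose equation is that of $w_3$ multiplied
by $\sigma'(s)$. It also carries the output $h_3$ as an unknown, governed by
\begin{equation}
 \dot h_3=\tfrac1nK_2(y-h_3)+\mu[g\odot\dot H_2\eta]
          +\psi\odot K_1Y\psi+\mu\bigl[g\odot\nu[C\dot z_1]\bigr],
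 \label{eq:output}
\end{equation}
where $\odot$ is the entrywise product.

\begin{theorem}[Informal: the three-layer limit]
\label{thm:flow}
While the kernels stay gapped, the flow is well posed and equivalent to the
closed system. The discrete updates converge to the flow with Gaussian
lifts as $dt\to0$, $p_1\to\infty$ and $p_2\to\infty$. The limits may be
taken in this order, as in \citet{backlofi}, or jointly.
\end{theorem}

Appendix~\ref{app:flow} gives the algorithm, the assumptions and the proof.

\section{Conclusion}

The three-layer limit follows from the smoothness of simple matrix
eigenvalues, elementary ODE theory and the strong law of large numbers.
Avoiding transport also sharpens the result. The transport distance from a
Gaussian on $\R^k$ to any $p$ points is at least of order $p^{-1/k}$,
whereas our sampling error has order $p^{-1/2}$ for every filter rank. As
in the original theorem, the constants depend on the data, the ranks, the
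time horizon and the gaps. We make no claim about what happens after a gap
closes.

\appendix

\section{Further related works}
\label{app:related}

\paragraph{The original proofs ---}
The models and both theorems are due to \citet{backlofi}. From their proofs
we keep the variation-of-constants step for the row and column, the uniform
bound on the readout, the expression of $C_t$ as an integral of rank-one
terms, and the chain-rule derivation of \eqref{eq:output}. Paired singular
modes in linear networks go back to \citet{saxe}.

\paragraph{Mean-field comparison ---}
Letting a finite system move unsampled points is the method of
characteristics used by \citet{dobrushin}. Sampling along the limit
trajectory is the coupling method of \citet{sznitman}. The argument closest
to ours is that of \citet{pham}, who compare a three-layer network with its
limit uniformly over neurons, jointly in the step size and both widths.
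Their theorem concerns stochastic gradient descent and does not cover
spectral updates. \citet{chizat} treats Euler and Monte Carlo errors
together for residual networks.

\paragraph{Kernel reductions ---}
Equation~\eqref{eq:eig} is the device behind kernel principal component
analysis \citep{kpca}. The selection rules have kernel formulations in
\citet{lofi} and \citet{backlofi}. \citet{chen} describe a frozen first
layer through its kernel matrix. Our first layer moves, so we use its
two-time kernel, an object familiar from dynamical mean-field theory
\citep{bordelon}.

\section{Freezing the coefficients: proof of Theorem~\ref{thm:pair}}
\label{app:pair}

\subsection{Assumptions and formal statement}

\begin{assumption}[One trained pair]
\label{ass:pair}
The data, the architecture, $x$ and $\bh_0(x)$ are fixed, and
$\xi=(\bw,\bo)$ follows \eqref{eq:pair}. The activation is $C^2$, with
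$\sigma(0)=0$ and $\sigma'(0)>0$.
\end{assumption}

\begin{assumption}[Scales]
\label{ass:scales}
The weights $\bw(0),\bo(0),\mathbf W_{\ell+2},\dots,\mathbf W_L,\mathbf a_L$
are fixed arrays multiplied by $\alpha_\ell,\dots,\alpha_{L+1}$
respectively, where $0<\alpha_k\le\alpha:=\alpha_\ell$. The rate
$\lambda=\gamma\|\bA\|_2$ and the product
$\kappa=\prod_{k=\ell+2}^{L+1}\alpha_k$ satisfy $\lambda\ge c\kappa$ for a
fixed $c>0$.
\end{assumption}

\citet{backlofi} assume in addition that $\sigma$ is $C^3$ and that
$\alpha_{k+1}=o(\alpha_k)$.

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:pair}]
\label{thm:pair-formal}
Fix $M>0$ and let
$J=\gamma\left(\begin{smallmatrix}0&\bA^\top\\ \bA&0\end{smallmatrix}\right)$.
Under Assumptions~\ref{ass:pair} and~\ref{ass:scales}, for all small
$\alpha$ and all $0\le t\le M/\lambda$,
\[
 |\xi_t|\le C_M\alpha,\qquad |\xi_t-e^{tJ}\xi_0|\le C_M\alpha^2,
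\]
with $C_M$ independent of $t$ and of the scales. For a singular triple
$(s,u,v)$ of $\bA$, set
$c^\pm=\frac12(\langle\bw(0),v\rangle\pm\langle\bo(0),u\rangle)$. Then, up
to errors of at most $C_M\alpha^2$,
\[
 \langle\bw(t),v\rangle=c^+e^{\gamma st}+c^-e^{-\gamma st},\qquad
 \langle\bo(t),u\rangle=c^+e^{\gamma st}-c^-e^{-\gamma st}.
\]
\end{formaltheorem}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair-formal}]
For $0<a\le1$ put $\sigma_a(s)=\sigma(as)/a$. Since $\sigma(0)=0$, these
functions are bounded in $C^2$ on bounded sets, uniformly in $a$. The
identity $\sigma(as)=a\sigma_a(s)$ moves every scale to the output: $N$ is
$\kappa$ times a network with fixed weights and activations of the form
$\sigma_a$. Hence $N$, $\nabla N$ and $\nabla^2N$ are $O(\kappa)$ on
bounded sets.

For $|\xi|\le1$ and $\varphi\in\{\sigma',\bar\sigma\}$, the three varying
factors in $\bA_\varphi$ are therefore $y+O(\kappa)$, $\sigma'(0)+O(|\xi|)$
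and $\nabla N(\bh_0)+O(\kappa|\xi|)$. As $\kappa\le\min(\alpha,\lambda/c)$,
equation~\eqref{eq:pair} reads
\[
 \dot\xi_t=(J+E_t)\,\xi_t,\qquad \|J\|_2=\lambda,\qquad
 \|E_t\|_2\le C\lambda(|\xi_t|+\alpha).
\]
Thus $|\dot\xi_t|\le C'\lambda|\xi_t|$ in the unit ball, which gives
$|\xi_t|\le e^{C'M}|\xi_0|\le C_M\alpha$. For small $\alpha$ the trajectory
stays in the ball, and
\[
 |\xi_t-e^{tJ}\xi_0|
 =\Bigl|\int_0^te^{(t-\tau)J}E_\tau\xi_\tau\,d\tau\Bigr|
 \le C_M\,\lambda t\,\alpha^2 .
\]
Finally, $(v,\pm u)$ is an eigenvector of the symmetric matrix $J$ with
eigenvalue $\pm\gamma s$, so
$\langle e^{tJ}\xi_0,(v,\pm u)\rangle=2c^\pm e^{\pm\gamma st}$. The half-sum
and half-difference of these two identities give the mode formulas.
\end{proof}

\section{One comparison for three limits: proof of Theorem~\ref{thm:flow}}
\label{app:flow}

\subsection{Assumptions and formal statement}

Algorithm~\ref{alg} and the assumptions below are those of
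\citet[Appendix~C]{backlofi}, in the notation of Section~\ref{sec:three}.
If necessary, the last step is shortened to end at time $T$.

\begin{algorithm}[H]
\caption{One step of three-layer BackLoFi \citep{backlofi}}
\label{alg}
\begin{algorithmic}[1]
\State Evaluate \eqref{eq:program} and store $\chi,\psi,u$.
\State $H_1\gets H_1+dt\,\chi\mathbf 1^\top$; recompute $z_1,K_1,H_2$.
\State $C\gets C+dt\,u\,\psi^\top Yz_1$; recompute $h_2,z_2,h_3$.
\State $w_3\gets w_3+\frac{dt}{n}(y-h_3)^\top z_2$.
\end{algorithmic}
\end{algorithm}

\paragraph{Signs.}
The first-moment feature has positive inner product with $y$. Every other
forward feature, and $\chi$, has positive inner product with a prescribed
vector at time zero and with its previous value at later steps. Along a
flow, the signs are continued by continuity.

\begin{assumption}[Lifts and initial state]
\label{ass:init}
The data and the ranks $k_1,k_2$ are fixed. Each of $\nu,\mu$ is a standard
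Gaussian or a finite empirical law. Initially $H_1$ is the rank-$k_1$
forward filter of $K_0$, $C=0$, and $w_3=b^\top z_{2,0}$. Here $b$ solves
$K_{2,0}b=h_{3,0}$, for a prescribed output $h_{3,0}$ in the range of
$K_{2,0}$.
\end{assumption}

\begin{assumption}[Activation]
\label{ass:act}
We have $\sigma\in C^2$ and
$\|\sigma\|_\infty+\|\sigma'\|_\infty+\|\sigma''\|_\infty<\infty$.
\end{assumption}

\begin{assumption}[Gaps]
\label{ass:gap}
Along the flow up to time $T$, the modulus of each selected eigenvalue stays
a fixed distance away from zero and from the moduli of all other
eigenvalues, counted with multiplicity.
\end{assumption}

\begin{assumption}[Widths]
\label{ass:width}
The laws $\nu_{p_1},\mu_{p_2}$ are the empirical laws of the initial
segments of two independent i.i.d.\ standard Gaussian sequences, with
population laws $\nu_\infty,\mu_\infty$. The vector $h_{3,0}$ and the sign
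vectors do not depend on the widths. The flow for $(\nu_\infty,\mu_\infty)$
has well-defined initial signs and invertible $K_{2,0}$, and it satisfies
Assumption~\ref{ass:gap}.
\end{assumption}

Call $p_2$ \emph{admissible} if the last sentence holds for
$(\nu_\infty,\mu_{p_2})$. For a function of the labels with values in a
Euclidean space, define
\[
 \|\phi\|=\sup_{\eta,r}\frac{|\phi(\eta,r)|}{1+|\eta|+|r|}
 \;\le\;\|\phi\|_\infty .
\]
This applies to states, to functions of one label, and to constants, for
which $\|\phi\|=|\phi|$. Up to a factor given by the second moments of the
laws, it dominates the norm of $L^2(\mu\otimes\nu)$. It therefore controls
the norms used by \citet{backlofi}: the Hilbert--Schmidt norm
$\|C\|_{L^2(\mu\otimes\nu)}$, and the norm $\|w_3\|_{L^2(\mu)}$ of $S$.

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:flow}]
\label{thm:flow-formal}
Under Assumptions~\ref{ass:init}--\ref{ass:gap}:
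\begin{enumerate}
\item[(i)] The flow has a local solution, which is unique even among
$L^2$-valued solutions and extends to $[0,T]$. The flow is equivalent to
the closed system containing \eqref{eq:output}.
\item[(ii)] The piecewise-linear interpolants of Algorithm~\ref{alg}
converge to it, with error $O(dt)$.
\end{enumerate}
Under Assumption~\ref{ass:width} as well:
\begin{enumerate}
\item[(iii)] Almost surely, for every admissible $p_2$, the flows for
$(\nu_{p_1},\mu_{p_2})$ converge to the flow for $(\nu_\infty,\mu_{p_2})$ as
$p_1\to\infty$. All large $p_2$ are admissible, and the latter flows
converge to the flow for $(\nu_\infty,\mu_\infty)$.
\item[(iv)] The interpolants converge almost surely to the Gaussian flow
when $dt\to0$ and $p_1,p_2\to\infty$ jointly. The error is
$O_{\mathbb P}(dt+p_1^{-1/2}+p_2^{-1/2})$.
\end{enumerate}
Each convergence holds in $\|\cdot\|$, uniformly on $[0,T]$, for the state
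and for every quantity in \eqref{eq:program}. This includes the filtered
features, the output, the scores and the three kernels.
\end{formaltheorem}

\subsection{Proof}

\paragraph{Proof sketch.}
Lemma~\ref{lem:select} replaces the two spectral maps by globally Lipschitz
maps that agree with them near a given trajectory. The resulting system has
no gap or sign conditions, and Lemma~\ref{lem:stable} shows that it is
stable. Proposition~\ref{prop:compare} bounds the combined effect of a time
step and a change of laws. Each limit in the theorem is a case of this
bound.

\begin{lemma}[Lipschitz selection along a path]
\label{lem:select}
Let $(K_{1,t},G_t)_{t\in[0,T]}$ be a continuous path of gapped kernels with
continuous selected features. There are $\delta>0$ and bounded Lipschitz
maps $\Phi,\Psi$ on $[0,T]\times\R^{n\times n}$ with the following
property. Any kernels $K_1,G$ within $\delta$ of $K_{1,t},G_t$ are gapped,
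and $\Phi(t,K_1)=\Fwd(K_1)$, $\Psi(t,G)=\Pair(G)$ for some choice of signs.
On the path, these signs are the given ones.
\end{lemma}

\begin{proof}
Eigenvalues are continuous, so being gapped is an open condition. A selected
$\lambda$ is a simple root of the characteristic polynomial of $KB$, hence
locally a smooth function of $(K,B)$. A nonzero column $a$ of the adjugate
of $\lambda I-KB$ is a smooth eigenvector. The solutions of \eqref{eq:eig}
thus form two smooth local branches, $f=\pm a\sqrt{\lambda/(a^\top Ba)}$.

Let $f_t\neq0$ be the given feature. Consider the compact set of pairs
consisting of a time $t$ and a kernel at distance at most $\delta$ from the
path at that time. For small $\delta$, these kernels are gapped and
$f^\top f_t\ne0$. Choose the sign with $f^\top f_t>0$. Near each point of
the set, this choice is a single smooth branch. It is therefore locally
Lipschitz, and Lipschitz by compactness. The same holds for $\rho^{-1}$ and
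$\psi=\rho^{-1}GY\chi$. Extend each coordinate $\phi$ by the formula
$\inf_\zeta\{\phi(\zeta)+\operatorname{Lip}(\phi)\,|\cdot-\zeta|\}$ of
\citet{mcshane}, and truncate at $\pm\max|\phi|$.
\end{proof}

The \emph{extended system} is \eqref{eq:program} with $\Phi(t,\cdot)$ and
$\Psi(t,\cdot)$ in place of $\Fwd$ and $\Pair$. In a step of the extended
algorithm from $t_k$ to $t_{k+1}$, line~1 uses $t=t_k$ and the later lines
use $t=t_{k+1}$. Below, $\lesssim$ hides constants that depend only on the
data, the ranks, $\sigma,T,\Phi,\Psi$, and bounds on the supremum norms of
the states and on the first moments of the laws.

\begin{lemma}[Stability of the extended system]
\label{lem:stable}
(a) Evaluate the extended system at $(t,\theta,\nu,\mu)$ and at
$(\tilde t,\tilde\theta,\tilde\nu,\tilde\mu)$. Every quantity $\phi$ in
\eqref{eq:program} satisfies
\[
 \|\tilde\phi-\phi\|\lesssim|\tilde t-t|+\|\tilde\theta-\theta\|+e,\qquad
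 e=\bigl\|(\tilde\nu-\nu)[(z_1z_1^\top,Cz_1)]\bigr\|
   +\bigl|(\tilde\mu-\mu)[\Xi]\bigr| .
\]
(b) From any state, the extended flow has a unique solution on $[0,T]$.
This solution and the interpolated extended algorithm satisfy
$\|\theta_t\|_\infty+\|\dot\theta_t\|_\infty\le\Lambda_T(1+\|\theta_0\|_\infty)$,
with $\Lambda_T$ independent of the laws and of $dt$.
\end{lemma}

\begin{proof}
(a) Go through \eqref{eq:program} in order. Only three kinds of operation
occur, and each preserves the bound.
\begin{itemize}
\item A matrix applied to a label. Here
$\|\tilde Hr-Hr\|\le|\tilde H-H|$, and likewise for $\eta$.
\item A Lipschitz map applied pointwise: $\sigma,\sigma',\Phi,\Psi$, a sum,
or a product of bounded factors. The unbounded quantities $H_1r$ and $h_2$
are used only as arguments of $\sigma$ and $\sigma'$.
\item An average. Here
$\tilde\nu[\tilde\phi]-\nu[\phi]
 =\tilde\nu[\tilde\phi-\phi]+(\tilde\nu-\nu)[\phi]$.
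The first term has norm at most $(1+\tilde\nu[|r|])\|\tilde\phi-\phi\|$, and
the second has norm at most $e$. The same holds for $\mu$.
\end{itemize}

(b) Since $\sigma,\sigma',\Psi$ are bounded,
$\|V\|_\infty\le\Lambda(1+\|w_3\|_\infty)$ for a constant $\Lambda$. The
slope of each step of the algorithm obeys the same bound, with $w_3$ taken
at the start of the step. By induction, the interpolant and all Picard
iterates of the flow satisfy
$1+\|\theta_t\|_\infty\le(1+\|\theta_0\|_\infty)e^{\Lambda t}$. A closed
$\|\cdot\|_\infty$-ball of states is complete for $\|\cdot\|$, and $V$ is
Lipschitz on it by~(a). The Picard iterates therefore converge to the unique
solution.
\end{proof}

Now fix a \emph{reference flow} $\theta_t$ on $[0,T]$, with laws
$(\nu,\mu)$, that satisfies Assumptions~\ref{ass:init}--\ref{ass:gap}. We
test other laws only against its features:
\begin{equation}
 \varepsilon=\sup_{s,t\le T}\bigl|(\tilde\nu-\nu)[z_{1,t}z_{1,s}^\top]\bigr|
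            +\sup_{t\le T}\bigl|(\tilde\mu-\mu)[\Xi_t]\bigr| .
 \label{eq:eps}
\end{equation}

\begin{proposition}[Comparison]
\label{prop:compare}
Suppose that $(\tilde\nu,\tilde\mu)=(\nu,\mu)$ or that $K_{2,0}$ is
invertible. Let $\tilde\theta$ be the interpolated algorithm (if $dt>0$) or
the flow (if $dt=0$) for $(\tilde\nu,\tilde\mu)$, with the same $h_{3,0}$
and sign vectors as $\theta$. If $dt+\varepsilon$ is small enough, then
$\tilde\theta$ is defined and gapped on $[0,T]$, and
\begin{equation}
 \sup_{t\le T}\|\tilde\phi_t-\phi_t\|\lesssim dt+\varepsilon
 \label{eq:compare}
\end{equation}
for $\phi=\theta$ and for every quantity $\phi$ in \eqref{eq:program}. The
threshold and the constant depend only on the reference flow and on a bound
for the first moments of $\tilde\nu,\tilde\mu$.
\end{proposition}

\begin{proof}
Take $\Phi,\Psi$ from Lemma~\ref{lem:select} along the reference flow. We
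first construct $\tilde\theta$ in the extended system.

\emph{Sampling error.} Since $C_t=\int_0^tu_sq_s\,ds$,
\[
 (\tilde\nu-\nu)[C_tz_{1,t}]
 =\int_0^tu_s\,(\tilde\nu-\nu)[z_{1,t}z_{1,s}^\top]\,Y\psi_s\,ds .
\]
Both $u_s$ and $\psi_s$ are bounded, so $e\lesssim\varepsilon$ along the
reference flow.

\emph{Initial error.} For equal laws, $\tilde\theta_0=\theta_0$. In general
the initial $H_1$ and $C$ agree, and $z_2,K_2$ do not involve $w_3$.
Lemma~\ref{lem:stable}(a) then gives
$\|\tilde z_{2,0}-z_{2,0}\|+|\tilde K_{2,0}-K_{2,0}|\lesssim\varepsilon$.
If $K_{2,0}$ is invertible and $\varepsilon$ is small, it follows that
$\tilde K_{2,0}$ has a bounded inverse and $|\tilde b-b|\lesssim\varepsilon$.
Hence $\|\tilde\theta_0\|_\infty\lesssim1$ and
$\|\tilde\theta_0-\theta_0\|\lesssim\varepsilon$.

\emph{Propagation.} By Lemma~\ref{lem:stable}(b), $\tilde\theta$ and its
velocity are bounded. During a step, each factor in the slope of
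$\tilde\theta$ is a bounded quantity from \eqref{eq:program}. It is
evaluated at a time, and at state components, taken from the two ends of the
step. These lie within $O(dt)$ of $(t,\tilde\theta_t)$. For both $dt>0$ and
$dt=0$, Lemma~\ref{lem:stable}(a) therefore yields
\[
 \|\tilde\theta_t-\theta_t\|\lesssim\varepsilon
 +\int_0^t\bigl(\|\tilde\theta_s-\theta_s\|+dt+\varepsilon\bigr)\,ds .
\]
Gr\"onwall's inequality gives \eqref{eq:compare} for the state, and
Lemma~\ref{lem:stable}(a) gives it for the other quantities.

\emph{Return to the original system.} For small $dt+\varepsilon$, the
kernels $\tilde K_{1,t},\tilde G_t$ are within $\delta$ of the reference
kernels. They are thus gapped, and $\Phi,\Psi$ return their true selections
up to sign. Each reference feature $f_t$ is continuous and nonzero, so
$f_t^\top f_s$ has a positive lower bound for small $|t-s|$. The other
inner products in the sign rule have positive lower bounds too. By
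\eqref{eq:compare}, all of them remain positive for $\tilde f_t$, which is
also continuous in $t$. So $\tilde\theta$ obeys the sign rule and is the
trajectory of the original system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow-formal}]
(i) Apply Lemma~\ref{lem:select} to the constant path at the initial
kernels. By continuity, a solution of either the original or the extended
flow solves the other for a short time. Lemma~\ref{lem:stable}(b) thus gives
local existence and uniqueness from any gapped state. For an $L^2$-valued
solution, \eqref{eq:program} shows that $\dot w_3$, and then $\dot C$, are
essentially bounded, locally in time. Lemma~\ref{lem:stable}(a) for equal
laws holds with the same proof for essential suprema, so Gr\"onwall's
inequality gives uniqueness in this class too.

Suppose that the solution exists on $[0,t_*)$, with $t_*\le T$. We have
$\chi_i^2\le(K_0)_{ii}$ and
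$\|\dot w_3\|_\infty\lesssim1+\|w_3\|_\infty$, and $\rho^{-1}$ is bounded by
Assumption~\ref{ass:gap}. Hence $V$ is bounded and the state has a uniform
limit at $t_*$. Then $K_1,H_2,G,\chi$ converge in turn, because the limiting
kernels are gapped and each feature follows one smooth branch near them. We
can therefore restart at $t_*$, and the solution reaches $T$.

For the output, $|\dot z_1|\lesssim|r|$, so $K_1$ and $H_2$ are $C^1$ in
time and
\[
 \dot h_2=\dot H_2\eta+u\,\nu[qz_1]+\nu[C\dot z_1]=O(1+|\eta|).
\]
Dominated convergence gives
$\frac{d}{dt}\mu[w_3z_2]=\mu[\dot w_3z_2]+\mu[g\odot\dot h_2]$. Since
$\nu[qz_1]=K_1Y\psi$ and $\mu[ug]=\psi$, this is the right side of
\eqref{eq:output}. The calculation also applies when $h_3$ is a separate
unknown obeying \eqref{eq:output}. It then shows that $h_3-\mu[w_3z_2]$
keeps its initial value zero, so the two systems are equivalent.

(ii) Use Proposition~\ref{prop:compare} with equal laws, for which
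$\varepsilon=0$.

(iii) Fix a reference flow. Let each of $\tilde\nu,\tilde\mu$ be either the
reference law or the empirical law of a growing i.i.d.\ sample from it. By
the strong law, almost surely, the first moments converge and the two
expressions in \eqref{eq:eps} tend to zero at all rational times. By
Lemma~\ref{lem:stable}, $z_{1,t}$ and $\Xi_t$ are bounded, and Lipschitz in
$t$ for $\|\cdot\|$. The two expressions are therefore Lipschitz in $(s,t)$,
uniformly in the sample sizes. Hence $\varepsilon\to0$ almost surely.

Now use Proposition~\ref{prop:compare} with $dt=0$. The reference laws
$(\nu_\infty,\mu_{p_2})$ give the limit in $p_1$, conditionally on the upper
sample, for each of the countably many admissible $p_2$. The reference laws
$(\nu_\infty,\mu_\infty)$, compared with $(\nu_\infty,\mu_{p_2})$, give both
the admissibility of large $p_2$ and the limit in $p_2$.

(iv) Compare $(\nu_\infty,\mu_\infty)$ with $(\nu_{p_1},\mu_{p_2})$ at
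$dt>0$. As above, $\varepsilon\to0$ almost surely. For the rate, substitute
$z_{1,t}=z_{1,0}+\int_0^t\dot z_{1,\tau}\,d\tau$ in \eqref{eq:eps}, and
likewise for $z_{1,s}$ and $\Xi_t$. This bounds $\varepsilon$ by a finite
sum of sampling errors of deterministic functions, and of integrals of such
errors over $[0,T]$ or $[0,T]^2$. The functions are uniformly
$O((1+|r|)^2)$ or $O(1+|\eta|)$, so their variances are bounded. Thus
$\mathbb E\,\varepsilon\lesssim p_1^{-1/2}+p_2^{-1/2}$.
\end{proof}

\paragraph{Remark (piecewise-constant embeddings).}
In their proof, \citet{backlofi} view a finite network as a function on
Gaussian space by composing it with a map $\pi=(\pi_2,\pi_1)$, where
$\pi_2,\pi_1$ push $\mu,\nu$ forward to $\tilde\mu,\tilde\nu$. Our
convergence implies convergence in that convention whenever $\pi$ tends to
the identity in measure. Indeed,
\[
 \|\tilde C_t\circ\pi-C_t\|_{L^2(\mu\otimes\nu)}
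 \le\|\tilde C_t-C_t\|_{L^2(\tilde\mu\otimes\tilde\nu)}
   +\|C_t\circ\pi-C_t\|_{L^2(\mu\otimes\nu)} .
\]
The first term tends to zero by \eqref{eq:compare}, since the empirical
second moments are almost surely bounded. The second tends to zero because
$C_t$ is bounded and continuous. It does so uniformly in $t$ because
$\|\dot C_t\|_\infty$ is bounded. The same argument applies to $w_3$. The
quadratic optimal maps do tend to the identity. Almost surely, empirical
laws converge weakly \citep{varadarajan} and in second moment, and together
these are equivalent to a vanishing quadratic transport cost
\citep[Theorem~7.12]{villani}. These two facts serve only to translate
between the conventions.

\end{document}
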